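# Exact Per-Environment Sample Sizes for Falsifying Unconfoundedness under Polynomial Exponential-Family Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Unconfoundedness can be falsified with data from many environments if the treatment and outcome mechanisms vary independently. Existing tests either assume that the covariate distribution is unrelated to these mechanisms, or need known features and more observations per environment than features. We determine how many observations are necessary. We let the covariate distribution depend arbitrarily on the mechanisms, within a compact subset of a known exponential family with a polynomial sufficient statistic. The mechanisms are unknown functions subject to local Lipschitz and moment bounds, the treatment mechanism varies across environments, and the confounder enters additively with constant strength.

The answer depends on a single integer $R$, a generic rank of the sufficient statistic. For a continuous treatment whose effect is linear and not modified by the covariates, confounding of every fixed strength is detectable from sufficiently many environments if and only if each has at least $R+1$ observations. For a binary treatment and outcome, the threshold is $R+2$. Below these thresholds, we construct confounded and unconfounded models whose data have exactly the same distribution. For $d$ Gaussian covariates with shifting mean and covariance, the continuous threshold is $d+2$, and it remains $d+2$ when the mechanisms are known to be linear.

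## 1 Introduction

Treatment effect estimates from observational data rest on the assumption of no unmeasured confounding, which a single study generally cannot check. With data from several *environments*, such as hospitals or schools, a check becomes possible. The principle of independent causal mechanisms (Peters et al., 2017) suggests that treatment assignment and outcome generation change independently between environments. An unmeasured confounder can make their observed counterparts dependent.

Two tests of this idea make very different demands on the data. The test of Karlsson & Krijthe (2023) needs only two individuals per environment, but assumes that the covariate distribution changes independently of both mechanisms. This is doubtful when, for instance, a hospital's case mix reflects its policies and its results. The MINT algorithm of Karlsson & Krijthe (2025) allows any covariate shift. In exchange, their Assumption 4.2 requires known features and more observations in every environment than there are features. They introduce this size condition so that standard estimators apply, and they leave unknown features as a main open direction.

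This raises the question we study: *when the covariate shift may be related to the mechanisms, how large must each environment be for any falsification test to work?*

**Contributions** We answer this question exactly for additive confounding and exponential-family shifts with a polynomial sufficient statistic, under the regularity conditions of Section 3. We associate a rank $R$ with the family. The threshold is $R+1$ for a partially linear model with continuous treatment, and $R+2$ for a binary treatment and outcome. The tests that attain it use no feature representation. The lower bounds hold for every number of environments, since they come from pairs of models with identical observed distributions. For Gaussian shifts we also construct such a pair with linear mechanisms. In that setting, the size condition of Karlsson & Krijthe (2025) can be lowered by exactly one observation. Two examples illustrate the results.

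**Example 1** Hospitals differ in the mean and covariance of 20 Gaussian covariates, and the treatment is a dose. With all cubic features of the covariates, MINT requires at least 1773 patients per hospital. Given enough hospitals, 22 patients suffice, whatever the degree. With 21 patients, confounding can be undetectable even if both mechanisms are known to be linear.

**Example 2** Families differ in the mean of their Gaussian covariates, and both treatment and outcome are binary. If this mean may be related to the family's mechanisms, pairs of siblings do not suffice for falsification. Triples suffice, for any number of covariates.

## 2 Related Works

The closest works are the two tests above. Related uses of independent mechanism changes include causal discovery from exchangeable data (Guo et al., 2023) and the detection of confounding from mechanism shifts (Mameche et al., 2024; Nanavati et al., 2026). These approaches treat the covariate distribution as one more independently changing mechanism. We drop that assumption and ask what it costs.

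Mechanisms that depend on the covariate distribution appear in econometrics as correlated random coefficients. The classical results require more observations per unit than coefficients (Chamberlain, 1992; Arellano & Bonhomme, 2012), or equally many (Graham & Powell, 2012). Botosaru & Powell (2026) allow fewer under a moment homogeneity restriction. Arkhangelsky & Imbens (2024) model within-group distributions by an exponential family, as we do, but they assume unconfoundedness within groups. Kong & Valiant (2018) study regression functionals with fewer samples than dimensions. Their lower bounds concern one sample, whereas ours must survive unlimited replication.

Our positive result combines known ideas: identifiability of exponential-family mixtures (Barndorff-Nielsen, 1965), differencing of observations with nearby covariates (Yatchew, 1997), and comparison of within-group and pooled slopes (Hausman, 1978). Generic ranks like ours also appear in the study of maximum likelihood thresholds (Uhler, 2012; Gross & Sullivant, 2018). To our knowledge, the exact falsification thresholds and the constructions proving them are new.

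## 3 Setup

### 3.1 Notation & data structure

There are $K$ environments with $n$ individuals each. Every environment independently draws a parameter $\Theta$ from a common unknown distribution. The parameter consists of a covariate parameter $\eta$, a treatment mechanism and an outcome mechanism. Given $\Theta$, individuals are i.i.d. We observe covariates $X\in\mathbb R^d$, a treatment $A$ and the outcome $Y=Y^A$, where $Y^a$ denotes a potential outcome.

Let $B$ be the closed unit ball of $\mathbb R^d$. We write $\|f\|_B$ for the supremum of $|f|$ on $B$ plus the Lipschitz constant of $f$ on $B$.

### 3.2 Assumptions on environment changes

**Assumption 3.1.** Given $\Theta$, the covariates have density
$$p_\eta(x)=p_0(x)\exp\{\langle\eta,T(x)\rangle-\Lambda(\eta)\},\qquad \eta\in H .$$
Here $p_0$ is a positive continuous density on $\mathbb R^d$ and $\Lambda$ is the log-normalizer. The map $T:\mathbb R^d\to\mathbb R^k$, $k\ge1$, is polynomial, and no non-zero combination $\langle b,T\rangle$ is constant. The set $H$ is compact, has non-empty interior, and lies in the interior of $\{\Lambda<\infty\}$. The triple $(p_0,T,H)$ is known.

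We consider two models. In the *continuous model*,
$$A=f(X)+\varepsilon_A,\qquad Y^a=g(X)+\tau a+\varepsilon_Y. \tag{1}$$
The error pair has mean zero and is independent of $(X,\Theta)$. The treatment mechanism is $f$ and the outcome mechanism is $(g,\tau)$. An additive confounder makes the two errors correlated.

In the *binary model*,
$$\Pr(A=1\mid X,U,\Theta)=f(X)+\lambda_AU,\qquad \Pr(Y^a=1\mid X,U,\Theta)=g_a(X)+\lambda_YU. \tag{2}$$
The unmeasured $U$ has mean zero and variance one and is independent of $(X,\Theta)$. The loadings are constants, and $A\perp (Y^0,Y^1)\mid X,U,\Theta$. The outcome mechanism is $(g_0,g_1)$. Setting both loadings to zero gives an arbitrary unconfounded binary model.

In both models we measure confounding by
$$c=\operatorname{Cov}(A,Y^a\mid X,\Theta),$$
which equals $\mathbb E[\varepsilon_A\varepsilon_Y]$ in (1) and $\lambda_A\lambda_Y$ in (2). Unconfoundedness, $Y^a\perp A\mid X,\Theta$, implies $c=0$.

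**Assumption 3.2.** The treatment mechanism is independent of the outcome mechanism.

The parameter $\eta$ may depend on both mechanisms in any way. We call a model *$M$-regular* if it satisfies both assumptions, $\operatorname{Var}f(0)\ge1/M$, and
$$\mathbb E\big[\|f\|_B^4+\|g\|_B^2+\tau^2+\varepsilon_A^4+\varepsilon_Y^4\big]\le M.$$
In the binary model, the last condition is replaced by $\mathbb E[\|f\|_B^4+\|g_0\|_B^2+\|g_1\|_B^2]\le M$. The variance condition says that treatment assignment differs between environments. A model is *regular* if it is $M$-regular for some $M$.

### 3.3 The falsification problem

We say that $n$ observations *suffice* if, for all $M,\delta>0$, there are tests of $c=0$ against $|c|\ge\delta$ whose two error probabilities tend to zero as $K\to\infty$, uniformly over $M$-regular models.

Two regular models are *$n$-twins* if one has $c\neq0$, the other is unconfounded, and the $n$ observations from an environment have the same distribution under both. For every $K$, any test then rejects both models with the same probability. So $n$ observations do not suffice if $n$-twins exist.

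## 4 Exact thresholds for falsification

### 4.1 The rank of a covariate shift

**Definition 4.1.** The *shift rank* $R$ is the least $m$ for which the Jacobian of
$$(x_1,\dots,x_m)\mapsto T(x_1)+\dots+T(x_m)$$
has rank $k$ at some point.

Equivalently, $R$ is the size of a smallest set of points that are not all critical points of any single non-zero combination $\langle b,T\rangle$. While some non-zero $b$ remains, a further point can reduce the dimension of the space of such $b$. Hence $\lceil k/d\rceil\le R\le k$. The following table gives four cases.

| Covariate shift | $T(x)$ | $R$ |
|---|---|---|
| Gaussian mean | $x$ | $1$ |
| Means and variances of independent Gaussian coordinates | $(x_j,x_j^2)_j$ | $2$ |
| Gaussian mean and covariance | $(x_j,x_ix_j)_{i\le j}$ | $d+1$ |
| Degree-$q$ tilts of $p_0\propto e^{-x^{2q}}$, with $d=1$ | $(x,\dots,x^q)$ | $q$ |

In the second row, one point is too few because $k=2d$, and two points that differ in every coordinate are enough. In the third, the critical points of a non-constant quadratic lie in a hyperplane. Conversely, any $d$ points lie in a hyperplane, and the squared distance to it is critical at all of them. In the fourth, a non-zero polynomial of degree at most $q-1$ has at most $q-1$ roots, which can be prescribed.

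### 4.2 Falsification without a feature representation

We first give the sufficient sample sizes. The tests are described in Section 5 (see Appendix A.1 for the proof).

**Theorem 4.2.** *In the continuous model, $R+1$ observations suffice. In the binary model, $R+2$ observations suffice.*

The theorem uses no knowledge of the functional form of $f$ or $g$. Knowledge of $p_0$ is also unnecessary at the level of identification (see Appendix A.2 for the proof).

**Proposition 4.3.** *Let $n\geq R+1$ in the continuous model, or $n\ge R+2$ in the binary model. Then no $n$-twins exist, even if the two models may have different $p_0$ and $H$, provided they share $T$.*

### 4.3 Smaller environments can hide confounding exactly

Neither sample size can be reduced (see Appendices A.4 and A.5 for the proofs).

**Theorem 4.4.** *Let $n\le R$. For every $c\ne0$, the continuous model has $n$-twins with Gaussian errors and polynomial mechanisms such that:*

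1. *in the confounded twin, the confounding is $c$, the treatment has no effect, and $\eta$ and the two mechanisms are jointly independent;*
2. *in the unconfounded twin, the treatment effect is $c$, and $\eta$ and the two mechanisms are pairwise independent.*

**Theorem 4.5.** *Let $n\le R+1$. For every sufficiently small $c>0$, the binary model has $n$-twins with smooth mechanisms. In the confounded twin, the confounding is $c$, and $\eta$ and the two mechanisms are jointly independent.*

Both constructions start from the following observation. Sums of $R-1$ values of $T$ satisfy a polynomial equation $P=0$. So if $t$ is the sum of $T$ over $R$ observations, the function $x\mapsto P(t-T(x))$ vanishes at every observed covariate. Adding it to the outcome mechanism changes nothing that we see.

A mechanism cannot depend on the sample in this way. However, in an exponential family, multiplying the likelihood by $t$ corresponds to differentiating the distribution of $\eta$. We can therefore exchange dependence on the sample for dependence on $\eta$, which the model allows.

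**Corollary 4.6.** *The least sufficient number of observations is $R+1$ in the continuous model and $R+2$ in the binary model.*

By the last row of the table, no finite $n$ suffices when both the covariate shift and the features are unrestricted, even with one covariate. This also limits the kernel extension proposed by Karlsson & Krijthe (2025, Appendix C). Moreover, Theorem 4.4 shows that pairwise independence of the three mechanisms cannot replace their joint independence as a basis for tests with small environments.

### 4.4 Linear mechanisms do not lower the Gaussian threshold

For Gaussian shifts, one might hope that linear mechanisms allow smaller environments. With $d+1$ observations, both $A$ and $Y$ can already be regressed on $(1,X)$. Nevertheless, confounding can remain hidden (see Appendix A.6 for the proof).

**Theorem 4.7.** *Let the covariates be Gaussian with shifting mean and covariance, and let $n\le d+1$. For every sufficiently small $c\neq 0$, the continuous model has $n$-twins with Gaussian errors in which $f$ and $g$ are affine. Their average treatment effects differ by $c$. In the confounded twin, the confounding is $c$, and $\eta$ and the two mechanisms are jointly independent.*

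The outcome features $(1,X,A)$ have dimension $d+2$, so Assumption 4.2 of Karlsson & Krijthe (2025) asks for $n\ge d+3$. By Theorems 4.2 and 4.7, the exact requirement is $n\ge d+2$.

## 5 Algorithm

The test has two stages. The first uses $R$ covariate vectors per environment to cancel the effect of the covariate shift. It relies on the following weights (see Appendix A.1 for the proof).

**Lemma 5.1.** *For every $\epsilon>0$ there are continuous functions $w_1,w_2,w_3$, compactly supported in the interior of $B^R$, such that for all $\eta\in H$ the quantities*
$$p_\eta(0)^j\int w_j(\mathbf x)\prod_{l=1}^Rp_\eta(x_l)\,d\mathbf x\quad(j=1,2),\qquad \int w_3(\mathbf x)\,p_\eta(x_1)\prod_{l=1}^Rp_\eta(x_l)\,d\mathbf x$$
*are within $\epsilon$ of one.*

Let $J_h$ be the uniform density on the ball of radius $h$ around the origin. In each environment, compute
$$\begin{aligned}
W_1&=J_h(X_1)\,w_1(X_2,\dots,X_{R+1}),\\
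W_2&=J_h(X_1)J_h(X_2)\,w_2(X_3,\dots,X_{R+2}),\\
W_3&=J_h(X_1-X_2)\,w_3(X_2,\dots,X_{R+1}).
\end{aligned}$$
Only the binary test uses $W_2$.

The second stage combines averages over environments, which we denote by $\langle\cdot\rangle$. In the continuous model, let
$$\hat s_{AA}=\tfrac12\langle W_3(A_1-A_2)^2\rangle,\qquad \hat s_{AY}=\tfrac12\langle W_3(A_1-A_2)(Y_1-Y_2)\rangle,$$
$$\hat\Delta=\hat s_{AY}\big(\langle W_1A_1^2\rangle-\langle W_1A_1\rangle^2\big)-\hat s_{AA}\big(\langle W_1A_1Y_1\rangle-\langle W_1A_1\rangle\langle W_1Y_1\rangle\big).$$
In the binary model, let
$$\hat\Delta=\langle W_2A_1A_2\rangle\langle W_2A_1Y_1\rangle-\langle W_2A_1\rangle\langle W_2A_1A_2Y_1\rangle .$$
Both statistics approximate $c\operatorname{Var}f(0)$. We reject unconfoundedness when $|\hat\Delta|>\delta/(2M)$.

The continuous test saves one observation because the within-environment covariances do not depend on $x$. Its close pair of individuals can therefore lie anywhere in $B$, and the location of the pair serves as one of the $R$ covariate vectors.

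## 6 Discussion

Our thresholds concern the size of each environment when the number of environments is unlimited. We give no bound on the required $K$, and the weights may be large. The algorithm establishes what is possible, and we have not evaluated it empirically. Likewise, the twins show that some confounding is exactly undetectable, but it may be small relative to the variation in the outcome mechanism.

The positive results assume additive confounding of constant strength. As with MINT, a rejection falsifies unconfoundedness jointly with the other assumptions, which here include the family of covariate shifts. The lower bounds carry over to every larger model class.

One natural case is settled only up to a single observation. Suppose that the effect in (1) is a function $\tau(x)$ with $\mathbb E\|\tau\|_B^2\le M$. Replacing $W_3$ by $W_2$ in the proof of Theorem 4.2 shows that $R+2$ observations suffice. Theorem 4.4 shows that $R$ do not.

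## 7 Conclusion

For the models studied here, the rank of the covariate shift determines exactly how many observations each environment must contribute to falsification. Under Gaussian shifts in mean and covariance, the size condition of MINT is within one observation of optimal for linear features. For nonlinear features, the dependence on their number can be removed entirely.

## A Proofs

### A.1 Proofs of Lemma 5.1 and Theorem 4.2

*Proof of Lemma 5.1.* Let $t(\mathbf x)$ be either $\sum_{l\le R}T(x_l)$ or $T(x_1)+\sum_{l\le R}T(x_l)$. The Jacobians of these two maps have the same column space. Some maximal minor is a non-zero polynomial, so it is non-zero somewhere in the interior $\Omega$ of $B^R$. Hence $t(\Omega)$ has non-empty interior.

We claim that the functions $\eta\mapsto\int w(\mathbf x)e^{\langle\eta,t(\mathbf x)\rangle}d\mathbf x$, with $w\in C_c(\Omega)$, are dense in $C(H)$. If a signed measure on $H$ annihilates them, then its Laplace transform vanishes on $t(\Omega)$. This transform is entire, so the measure is zero. The claim follows from the Hahn–Banach theorem.

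Each quantity in the lemma is such a function times a fixed positive continuous function of $\eta$, once the factors $p_0(x_l)$ are absorbed into $w$. It can therefore approximate one uniformly on $H$. ∎

*Proof of Theorem 4.2.* Every average in $\hat\Delta$ has the form $\langle WZ\rangle$, where $Z$ is a polynomial in the treatments and outcomes of individuals 1 and 2. Let $z(\Theta)$ be the conditional mean of $Z$ given $\Theta$ and the covariates. For $W_1$ and $W_2$, we evaluate it at $X_1=X_2=0$. For $W_3$, we evaluate it at $X_1=X_2$, where it does not depend on the common value.

For small $h$, the covariates relevant to $Z$ lie in $B$ whenever $W\neq0$. On this event,
$$|\mathbb E[Z\mid\Theta,\mathbf X]-z(\Theta)|\le C_Mh\,\Gamma,\qquad |z(\Theta)|\le C_M\Gamma,$$
where $\Gamma=(1+\|f\|_B)^2(1+\|g\|_B+|\tau|)$. In the binary model, replace $\|g\|_B+|\tau|$ by $\|g_1\|_B$. Regularity bounds $\mathbb E\Gamma$ in terms of $M$.

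The density $p_\eta(x)$ is uniformly continuous on $H\times B$. By Lemma 5.1, $|\mathbb E[W\mid\Theta]-1|\le2\epsilon$ for small $h$. Also, $\mathbb E[|W|\mid\Theta]\le C_\epsilon$ uniformly in $h$. Hence
$$|\mathbb E[WZ]-\mathbb Ez(\Theta)|\le C_M'(\epsilon+C_\epsilon h).$$
We make this as small as we wish by choosing first $\epsilon$ and then $h$.

For these choices, $W$ is bounded. The moment conditions and Assumption 3.2 bound $\mathbb E[W^2Z^2]$ uniformly over $M$-regular models. By Chebyshev's inequality, $\langle WZ\rangle\to\mathbb E[WZ]$ in probability, uniformly over these models. It remains to evaluate $\hat\Delta$ at the values $\mathbb Ez(\Theta)$. Write $v=\operatorname{Var}f(0)$.

In the continuous model, let $\sigma^2=\mathbb E\varepsilon_A^2$ and $\bar\tau=\mathbb E\tau$. The targets of $\hat s_{AA}$ and $\hat s_{AY}$ are $\sigma^2$ and $\bar\tau\sigma^2+c$. The two brackets in $\hat\Delta$ target the variance of $A^\circ=f(0)+\varepsilon_A$ and its covariance with $g(0)+\tau A^\circ+\varepsilon_Y$. Since $A^\circ$ is independent of $(g,\tau)$, these are $v+\sigma^2$ and $\bar\tau(v+\sigma^2)+c$. The target of $\hat\Delta$ is therefore
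$$(\bar\tau\sigma^2+c)(v+\sigma^2)-\sigma^2\{\bar\tau(v+\sigma^2)+c\}=cv .$$

In the binary model, $\mathbb E[AY\mid X,\Theta]=f(X)g_1(X)+c$. With all functions evaluated at zero, the target is
$$\mathbb Ef^2\,(\mathbb Ef\,\mathbb Eg_1+c)-\mathbb Ef\,(\mathbb Ef^2\,\mathbb Eg_1+c\,\mathbb Ef)=cv .$$

The statistic is a fixed polynomial in averages whose targets are bounded in terms of $M$. For suitable $\epsilon$ and $h$, we thus have $|\hat\Delta-cv|<\delta/(2M)$ with probability tending to one uniformly. Since $v\ge1/M$, both error probabilities vanish. ∎

### A.2 Proof of Proposition 4.3

*Proof.* Suppose that two models with base densities $p_0$ and $\tilde p_0$ have the same data distribution. In the first, $R+1$ covariate vectors have density $\Phi(t)\prod_jp_0(x_j)$, where $t=\sum_jT(x_j)$ and
$$\Phi(t)=\mathbb E\,e^{\langle\eta,t\rangle-(R+1)\Lambda(\eta)}.$$
The function $\Phi$ is smooth and positive on $\mathbb R^k$. Define $\tilde\Phi$ likewise, and put $\varphi=\log(\tilde p_0/p_0)$ and $\Upsilon=\log(\Phi/\tilde\Phi)$. Equality of the two continuous densities gives $\sum_j\varphi(x_j)=\Upsilon(t)$. Thus $\varphi$ is smooth, and
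$$\nabla\varphi(x_j)=DT(x_j)^\top\nabla\Upsilon(t),\qquad j=1,\dots,R+1.$$

Fix $x_1,\dots,x_R$ at which the Jacobian in Definition 4.1 has rank $k$. The first $R$ equations determine $\nabla\Upsilon(t)=b$, whatever the value of $x_{R+1}$. The last equation then shows that $\varphi-\langle b,T\rangle$ is constant. So both models belong to one exponential family, with parameters in the compact set $H\cup(\tilde H+b)$. By Theorem 4.2, they cannot be twins. ∎

### A.3 Auxiliary results for the lower bounds

From now on, let $t=\sum_{j\le n}T(x_j)$ and $p_\eta(\mathbf x)=\prod_{j\le n}p_\eta(x_j)$. Integrals in $\eta$ are over $H$, and $\pi_0=1/|H|$ is the uniform density on $H$. Let $\mathcal P_D$ denote the polynomials of degree at most $D$ on $\mathbb R^k$. Twins remain twins when observations are discarded, so we only treat the largest $n$ in each theorem.

**Lemma A.1.** *Let $n\ge R$ and $D\ge1$. There are functions $m_\ell(\mathbf x)$ and a bilinear map $(\ell,Q)\mapsto\omega_{\ell,Q}$ from $\mathcal P_D^*\times\mathcal P_D$ to $C_c^\infty(\operatorname{int}H)$ such that*
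$$\int\omega_{\ell,Q}(\eta)\,d\eta=\ell(Q),\qquad \int\omega_{\ell,Q}(\eta)\,p_\eta(\mathbf x)\,d\eta=Q(t)\,m_\ell(\mathbf x).$$

*Proof.* For $\omega\in C_c^\infty(\operatorname{int}H)$, put $\omega_Q=e^{n\Lambda}Q(-\nabla)(e^{-n\Lambda}\omega)$. Integration by parts gives
$$\int\omega_Q\,p_\eta(\mathbf x)\,d\eta=Q(t)\int\omega\, p_\eta(\mathbf x)\,d\eta .$$
Integrating over $\mathbf x$ yields $\int\omega_Q\,d\eta=\int\omega(\eta)\,\mathbb E_\eta Q(t)\,d\eta$.

Suppose that $\mathbb E_\eta Q(t)=0$ on the interior of $H$. By uniqueness of Laplace transforms, $Q(t)=0$ for almost all $\mathbf x$, and hence for all $\mathbf x$. The range of $t$ has non-empty interior because $n\ge R$, so $Q=0$. It follows that the linear map sending $\omega$ to the functional $Q\mapsto\int\omega_Q\,d\eta$ is onto $\mathcal P_D^*$. Choose a linear right inverse. ∎

**Lemma A.2.** *There are finite-dimensional spaces $V,V'$ of polynomials on $\mathbb R^d$, both containing the constants, such that the following hold for every $u\in V$.*

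*(a) If $n=R$, there is a bounded smooth family $\zeta_\eta\in V$ with*
$$\int\zeta_\eta\,d\eta=u,\qquad \int\zeta_\eta(x_j)\,p_\eta(\mathbf x)\,d\eta=0\quad\text{for all }j.$$

*(b) If $n=R+1$, there is a bounded smooth family $C_\eta\in V\otimes V'$ with*
$$\int C_\eta(x,x')\,d\eta=u(x),\qquad \int C_\eta(x_j,x_i)\,p_\eta(\mathbf x)\,d\eta=0\quad\text{for all }i\ne j.$$

*Proof.* In characteristic zero, $k$ polynomials whose Jacobian has rank less than $k$ everywhere are algebraically dependent. By minimality of $R$, some non-zero polynomial $P$ therefore vanishes on all sums of $R-1$ values of $T$. If $R=1$, take any non-zero linear form.

Let $D=\deg P$. Define
$$V=\operatorname{span}\{x\mapsto P(s-T(x)):s\in\mathbb R^k\},$$
and let $V'$ consist of the polynomials of degree at most $2D$ in $T(x)$. The evaluation functionals $\mathrm{ev}(s)$ span $\mathcal P_D^*$. Hence $x\mapsto\ell(P(\cdot-T(x)))$ lies in $V$ for every $\ell\in\mathcal P_D^*$. Taking $\ell$ to be a suitable derivative of order $D$ shows that $1\in V$.

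By linearity, it is enough to treat $u(x)=P(s-T(x))$. Define
$$\zeta_\eta(x)=\omega_{\mathrm{ev}(s),\,P(\cdot-T(x))}(\eta),\qquad C_\eta(x,x')=\omega_{\mathrm{ev}(s+T(x')),\,P(\cdot-T(x)-T(x'))}(\eta).$$
Both lie in $V$ as functions of $x$, and $C_\eta$ lies in $V'$ as a function of $x'$. By Lemma A.1, both integrate to $u(x)$.

The remaining two integrals are multiples of $P(t-T(x_j))$ and $P(t-T(x_i)-T(x_j))$, respectively. In each case the argument of $P$ is a sum of $R-1$ values of $T$, so the integral vanishes. ∎

### A.4 Proof of Theorem 4.4

*Proof.* Let $n=R$ and take $\zeta_\eta$ from Lemma A.2(a) with $u=1$. Give $V$ a Euclidean norm in which the constant function $1$ has length one. Let $\nu(\gamma)\propto\exp(-L\sqrt{1+|\gamma|^2})$ be a density on $V$, so that $|\nabla\log\nu|\le L$. We choose $L>0$ below. Let $\xi,\xi'$ be independent standard normal errors.

**The confounded model.** Draw independently $\eta\sim\pi_0$, a uniform sign $\kappa$, and $g\sim\nu$. Set $f\equiv\kappa$, $\tau=0$ and $(\varepsilon_A,\varepsilon_Y)=(\xi,c\xi+\xi')$. With $\gamma=g-c\kappa$, the data satisfy
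$$A=\kappa+\xi,\qquad Y=\gamma(X)+cA+\xi'. \tag{3}$$
Given $\kappa$, the pair $(\eta,\gamma)$ has density $\pi_0\nu(\gamma+c\kappa)$.

**The unconfounded model.** We read (3) as a structural model with outcome mechanism $(\gamma,c)$ and independent errors. Put $\Xi(\gamma)=\frac12\int_{-c}^c\nu(\gamma+s)\,ds$. Given the uniform sign $\kappa$, draw $(\eta,\gamma)$ from
$$\pi_0\nu(\gamma+c\kappa)-\kappa\,\zeta_\eta\cdot\nabla\Xi(\gamma). \tag{4}$$
We have $|\nabla\Xi(\gamma)|\le L|c|e^{2L|c|}\nu(\gamma\pm c)$ for both signs. For small $L$, the expression (4) thus lies between zero and twice its first term. In particular, it has all moments.

Since $\int\zeta_\eta\,d\eta=1$, integrating (4) over $\eta$ gives
$$\nu(\gamma+c\kappa)-\tfrac\kappa2\{\nu(\gamma+c)-\nu(\gamma-c)\}=\tfrac12\{\nu(\gamma+c)+\nu(\gamma-c)\}.$$
So (4) is a probability density and $\gamma\perp\kappa$, which is Assumption 3.2. Integrating (4) over $\gamma$ gives $\eta\perp\kappa$. Averaging it over $\kappa$ gives $\eta\perp\gamma$. Both models are regular.

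**Equality of the data distributions.** The density $q$ of $(\mathbf a,\mathbf y)$ given $(\mathbf x,\kappa,\gamma)$ depends on $\gamma$ only through $\gamma(x_1),\dots,\gamma(x_n)$. Integration by parts in $\gamma$ gives
$$\int q\;\zeta_\eta\cdot\nabla\Xi\,d\gamma=-\sum_j\zeta_\eta(x_j)\int\Xi\,\frac{\partial q}{\partial\gamma(x_j)}\,d\gamma .$$
The integrals on the right do not involve $\eta$. By Lemma A.2(a), the expression vanishes after multiplying by $p_\eta(\mathbf x)$ and integrating over $\eta$. The second term of (4) therefore contributes nothing to the data density. ∎

### A.5 Proof of Theorem 4.5

*Proof.* Let $n=R+1$. Fix a smooth compactly supported function $\chi$ with $\chi(0)=1$. Put $\sigma(a)=2a-1$ and
$$e_u(a,x)=\tfrac12+\sigma(a)\chi(x)u(x),\qquad u\in V.$$
Choose a finite grid $\mathcal U=-\mathcal U\subset V$ on which no non-zero polynomial of degree at most $n$ vanishes identically. Scale it so that $|\chi u|\le1/4$ for all $u\in\mathcal U$. Define two finite-dimensional spaces of smooth bounded functions of $(a,x)$:
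$$\mathcal V=\operatorname{span}\{\chi u,\ \chi u\,e_{u'}:u,u'\in\mathcal U\},$$
$$\mathcal W=\operatorname{span}\{1,\ \sigma,\ vb/e_u:v\in\mathcal V,\ b\in V',\ u\in\mathcal U\}.$$
Let $\nu$ be uniform on a ball of $\mathcal W$ around the constant $1/2$, small enough that its elements take values in $[1/4,3/4]$. Let $\mathbb E_0$ denote expectation over independent $u\sim\mathrm{Unif}(\mathcal U)$ and $m\sim\nu$.

For propensity $e_u$ and outcome regression $m$, the probability of $(\mathbf a,\mathbf y)$ given $\mathbf x$ is
$$L(u,m)=\prod_le_u(a_l,x_l)\,\mu_l(m),\qquad \mu_l(m)=1-y_l+(2y_l-1)\,m(a_l,x_l).$$
This is a polynomial of degree at most $n$ in each of $u\in V$ and $m\in\mathcal W$. Its coefficients span a finite-dimensional space $\mathcal S$ of functions of the data.

No non-zero polynomial of these degrees vanishes almost surely under $\mathbb E_0$. Hence there is a linear map $F\mapsto\rho_F$ from $\mathcal S$ to polynomials in $(u,m)$ such that $F=\mathbb E_0[\rho_FL]$.

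Call $F\in\mathcal S$ *negligible* if $F=\int F_\eta\,d\eta$ for a bounded measurable family $F_\eta\in\mathcal S$ with $\int F_\eta\, p_\eta(\mathbf x)\,d\eta=0$. The negligible elements form a subspace, on which we fix a linear choice of $F\mapsto F_\eta$. We write $\equiv$ for equality modulo this subspace.

**Step 1: negligible elements.** Define
$$N_v(u,m)=\sum_i(2y_i-1)\,v(a_i,x_i)\prod_{l\ne i}e_u(a_l,x_l)\,\mu_l(m).$$
For $u\in\mathcal U$, this is the derivative of $L(u,\cdot)$ at $m$ in the direction $v/e_u$. So $N_{vb}(u,m)\in\mathcal S$ for $v\in\mathcal V$, $b\in V'$ and $u\in\mathcal U$. By polynomial interpolation, the same holds for all $u\in V$, and for derivatives in $u$.

Fix $v\in\mathcal V$ and a direction $u^*\in V$. Take $C_\eta$ from Lemma A.2(b) for $u^*$, and put
$$F_\eta=\sum_{i\ne j}(2y_i-1)\,v(a_i,x_i)\,\sigma(a_j)\chi(x_j)\,C_\eta(x_j,x_i)\prod_{l\ne i,j}e_u(a_l,x_l)\prod_{l\ne i}\mu_l(m).$$
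Expanding $C_\eta$ in a basis of $V\otimes V'$ expresses $F_\eta$ as a combination of $u$-derivatives of terms $N_{vb}$. Thus $F_\eta\in\mathcal S$.

By Lemma A.2(b), $\int F_\eta\,p_\eta(\mathbf x)\,d\eta=0$, and $\int F_\eta\,d\eta$ is the derivative of $N_v(\cdot,m)$ at $u$ in the direction $u^*$. All these derivatives are therefore negligible. Integrating along a segment gives
$$N_v(u,m)\equiv N_v(0,m)\qquad(v\in\mathcal V,\ u\in V,\ m\in\mathcal W). \tag{5}$$

**Step 2: the confounded model.** Draw independently $\eta\sim\pi_0$, $u\sim\mathrm{Unif}(\mathcal U)$ and $m\sim\nu$. In (2), set $f=e_u(1,\cdot)$ and $g_a=m(a,\cdot)$. Let $U$ be a uniform sign and $\lambda_A=\lambda_Y=\sqrt c$, where $c\le1/16$. The linear form $u\mapsto u(0)$ does not vanish identically on $\mathcal U$, so $\operatorname{Var}f(0)>0$ and the model is regular.

The observed outcome regression is
$$m+c\sigma/e_u=m+2c\sigma+v_u/e_u,\qquad v_u=-2c\chi u .$$
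With $m_s=m+2c\sigma+sv_u/e_u$, the conditional probability of the data is
$$F_c=\mathbb E_0L(u,m_1)=\mathbb E_0\Big[L(u,m_0)+\int_0^1N_{v_u}(u,m_s)\,ds\Big].$$

Let $u'$ be an independent copy of $u$, so that $\mathbb E_{u'}e_{u'}=1/2$. Using (5) twice, and linearity of $N_v$ in $v$,
$$N_{v_u}(u,m_s)\equiv N_{v_u}(0,m_s)=\mathbb E_{u'}N_{2v_ue_{u'}}(0,m_s)\equiv\mathbb E_{u'}N_{2v_ue_{u'}}(u',m_s)=\mathbb E_{u'}\partial_{2v_u}L(u',m_s).$$
Here $\partial_{2v_u}$ differentiates in the second argument. It follows that $F_c\equiv\mathbb E_{u'}\,\ell_c(L(u',\cdot))$, where
$$\ell_c(q)=\mathbb E_0\Big[q(m_0)+\int_0^1\partial_{2v_u}q(m_s)\,ds\Big].$$

On polynomials $q$ of degree at most $n$ on $\mathcal W$, we can write $\ell_c(q)=\int q\,r_c\,d\nu$ for a unique polynomial $r_c$ of degree at most $n$. We have $\int r_c\,d\nu=1$, and $r_c\to1$ as $c\to0$. Therefore
$$F=\mathbb E_0[r_c(m)L]-F_c$$
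is negligible and tends to zero with $c$.

**Step 3: the unconfounded model.** Set both loadings to zero, and again let $f=e_u(1,\cdot)$ and $g_a=m(a,\cdot)$. Draw $(\eta,u,m)$ from the density
$$\pi_0\{r_c(m)-\rho_F(u,m)\}+\rho_{F_\eta}(u,m)$$
with respect to $d\eta\otimes\mathrm{Unif}(\mathcal U)\otimes\nu$. This converges uniformly to $\pi_0$ as $c\to0$, so it is positive for small $c$. Its integral over $\eta$ is $r_c(m)$. Hence it has mass one, $u\perp m$, and the model is regular.

Its data density is
$$\int p_\eta(\mathbf x)\big\{\pi_0(\mathbb E_0[r_cL]-F)+F_\eta\big\}\,d\eta=F_c\int\pi_0\,p_\eta(\mathbf x)\,d\eta ,$$
which is the data density of the confounded model. ∎

### A.6 Proof of Theorem 4.7

We use the following result on the divergence equation (Dacorogna & Moser, 1990, Theorem 2; Csató et al., 2012, Theorem 9.2). Let $\mathbb B$ be the closed unit ball of $\mathbb R^{d+1}$. There is a bounded linear operator $\mathcal B$ from the mean-zero functions in $C^{0,1/2}(\mathbb B)$ to $C^{1,1/2}(\mathbb B;\mathbb R^{d+1})$ such that $\operatorname{div}\mathcal Bb=b$ and $\mathcal Bb=0$ on the boundary.

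*Proof.* Let $n=d+1=R$ and $\psi(x)=(1,x)$. Let $\nu(\gamma,\theta)\propto\exp(-\sqrt{1+|\gamma|^2+\theta^2})$ be a density on $\mathbb R^{d+1}\times\mathbb R$. Each of its derivatives is bounded by a multiple of $\nu$. We take $|c|\le1$.

**Step 1: the confounded model.** Draw independently $\eta\sim\pi_0$, $\alpha$ uniform on $\mathbb B$, and $(\beta,\theta)\sim\nu$. Set $f=\alpha^\top\psi$, $g=\beta^\top\psi$ and $\tau=\theta-c$. Let $(\varepsilon_A,\varepsilon_Y)=(\xi,c\xi+\xi')$ as in Appendix A.4. With $\gamma=\beta-c\alpha$, the data satisfy
$$A=\alpha^\top\psi(X)+\xi,\qquad Y=\gamma^\top\psi(X)+\theta A+\xi'. \tag{6}$$
Given $\alpha$, the pair $(\gamma,\theta)$ has density $\nu(\gamma+c\alpha,\theta)$. Let $\bar\nu(\gamma,\theta)$ be the average of this density over $\alpha$.

**Step 2: perturbations that leave the data unchanged.** Let $\Psi$ be the square matrix with rows $\psi(x_j)^\top$, and put $G=\Psi^\top\Psi$. Let $q$ be the density of $(\mathbf a,\mathbf y)$ given $(\mathbf x,\alpha,\gamma,\theta)$ under (6). Write $\mathbf r=\mathbf a-\Psi\alpha$, $\mathbf r'=\mathbf y-\Psi\gamma-\theta\mathbf a$ and $\mathcal D=\partial_\theta-\alpha\cdot\nabla_\gamma$. Then
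$$\mathcal Dq=(\mathbf r^\top\mathbf r')\,q,\qquad \partial_{\alpha_i}\partial_{\gamma_j}q=(\Psi^\top\mathbf r)_i(\Psi^\top\mathbf r')_j\,q .$$
Since $\Psi$ is square, $\Psi\operatorname{adj}(G)\Psi^\top=(\det G)I$. Therefore
$$\sum_{i,j}\operatorname{adj}(G)_{ij}\,\partial_{\alpha_i}\partial_{\gamma_j}q=(\det G)\,\mathcal Dq . \tag{7}$$

The top-left entry of $G$ is $n$, and its other entries are the coordinates of $t$. As polynomials in $t$, $\det G$ has degree $d+1$, and the entries of $\operatorname{adj}G$ have degree at most $d$. The entries with $i\le j$ are linearly independent. Indeed, a relation $\operatorname{tr}(E\operatorname{adj}G)=0$ with $E$ symmetric extends by homogeneity to all positive definite $G$, which forces $E=0$.

For every symmetric $E$, we can thus choose $\ell\in\mathcal P_{d+1}^*$ with $\ell(\det G)=0$ and $\ell(\operatorname{adj}G)=E$. Let $\Xi(\alpha,\gamma,\theta)$ vanish on the boundary of $\mathbb B$, and suppose that $\Xi$ and the derivatives used below are $O(\nu)$. Consider the signed density
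$$\sum_{i,j}\omega_{\ell,\operatorname{adj}(G)_{ij}}(\eta)\,\partial_{\alpha_i}\partial_{\gamma_j}\Xi+\omega_{\ell,\det G}(\eta)\,\mathcal D\,\Xi .$$
By Lemma A.1 and integration by parts, its integral against $q\,p_\eta(\mathbf x)$ equals
$$m_\ell(\mathbf x)\int\Xi\,\Big\{\sum_{i,j}\operatorname{adj}(G)_{ij}\,\partial_{\alpha_i}\partial_{\gamma_j}q-(\det G)\,\mathcal Dq\Big\}\,d\alpha\,d\gamma\,d\theta ,$$
which is zero by (7). Its integral over $\eta$ is $\sum_{i,j}E_{ij}\,\partial_{\alpha_i}\partial_{\gamma_j}\Xi$.

Now sum over a basis of the symmetric matrices. Every symmetric matrix $(\Xi_{ij})$ of such functions yields a signed density $\mathfrak s$ that contributes nothing to the data density and satisfies
$$\int\mathfrak s\,d\eta=\sum_{i,j}\partial_{\alpha_i}\partial_{\gamma_j}\Xi_{ij}. \tag{8}$$

**Step 3: removing the dependence.** Put
$$b_{jl}=\alpha_j\alpha_l\int_0^c(c-s)\,\nu(\gamma+s\alpha,\theta)\,ds,$$
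and let $\bar b_{jl}$ be its average over $\alpha$. Taylor's formula and $\mathbb E\alpha=0$ give
$$\nu(\gamma+c\alpha,\theta)-\bar\nu=c\,\alpha\cdot\nabla_\gamma\nu+\sum_{j,l}\partial_{\gamma_j}\partial_{\gamma_l}(b_{jl}-\bar b_{jl}). \tag{9}$$

Let $Z_{i,jl}$ be the $i$th component of $\mathcal B(b_{jl}-\bar b_{jl})$, where $\mathcal B$ acts on $\alpha$. It is symmetric in $j,l$. Since $\mathcal B$ is linear and bounded, it commutes with derivatives in $(\gamma,\theta)$. Each such derivative of $Z$ therefore has $C^1(\mathbb B)$ norm $O(c^2\nu)$. Define
$$\Xi_{ij}=-\tfrac c2(1-|\alpha|^2)\,\nu\,\mathbf 1\{i=j\}+\sum_l\partial_{\gamma_l}\big(Z_{i,jl}+Z_{j,il}-Z_{l,ij}\big).$$
This matrix is symmetric and vanishes on the boundary of $\mathbb B$.

In $\sum_j\partial_{\gamma_j}\Xi_{ij}$, the terms $Z_{j,il}$ and $Z_{l,ij}$ cancel after exchanging $j$ and $l$. Hence the right side of (8) equals the right side of (9). The resulting $\mathfrak s$ satisfies $|\mathfrak s|\le C|c|\,\nu$ for a constant $C$ that does not depend on $c$.

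**Step 4: the unconfounded model.** We read (6) as a structural model with outcome mechanism $(\gamma,\theta)$ and independent errors. Draw $(\eta,\alpha,\gamma,\theta)$ from
$$|\mathbb B|^{-1}\{\pi_0\,\nu(\gamma+c\alpha,\theta)-\mathfrak s\}.$$
Since $\nu(\gamma,\theta)\le e^{|c|}\nu(\gamma+c\alpha,\theta)$, this is non-negative for small $c$. By (8) and (9), its integral over $\eta$ is $|\mathbb B|^{-1}\bar\nu(\gamma,\theta)$. It is therefore a probability density under which $\alpha\perp(\gamma,\theta)$.

Both models are regular, and by Step 2 they have the same data distribution. The average treatment effect is $\mathbb E\theta=0$ in the unconfounded model and $-c$ in the confounded one. ∎
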